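# Worst-Case Noise Correlations in Population Coding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Population Coding, Noise Correlation, Neurometric Function, Discrimination Error, Lower Envelope Principle

## Abstract

Noise correlations can reduce the benefit of pooling neurons. Here we ask how far they can reduce it, for fine and coarse discrimination at once, when the response distribution of every neuron is held fixed. For binary neurons with a common bell-shaped tuning function, we construct one correlation structure under which a population of any size discriminates every pair of stimuli no better than a single neuron with the best preferred orientation for that pair. This determines the worst-case neurometric function exactly in the limit of many evenly spaced neurons. For Poisson neurons with raised-cosine tuning and a fixed, finite ratio of peak to baseline rate, we obtain the same conclusion at all decoding times up to a factor $O(1+\log G)$ in performance above chance. The widths are arbitrary, and $G$ is the ratio of the largest to the smallest gain. For arbitrary tuning on $M$ stimuli, with binary, Poisson or Poisson-like Gaussian neurons, the factor is $O(\log M)$. A lower bound covering correlations of all orders shows that neither logarithm can be improved. Finally, we give a population of $N$ neurons for which jointly Gaussian models miss the worst case by a factor of order $\sqrt N$.

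## Introduction

An ideal observer of a neural population performs at least as well as an ideal observer of its most sensitive neuron. The lower envelope principle proposes that perception does little better (1), and single cortical neurons can indeed be about as sensitive as the animal (2). One explanation is that correlated noise cancels the benefit of pooling (3). How much of this benefit can correlations cancel?

Berens et al. (4) showed that the answer should be sought in the whole neurometric function, the error of the ideal observer as a function of the stimulus difference. They compared four Gaussian correlation structures and found that the neurometric functions can cross: a structure that is better for fine discrimination may be worse for coarse discrimination. It is therefore unclear whether a worst structure exists at all.

Later work showed that linear Fisher information is limited by differential correlations, such as those produced by jitter of the stimulus (5). Other correlations may fail to limit information once the readout is nonlinear or the tuning is heterogeneous (6, 7). The most favorable correlations have been studied for Fisher information and related measures (8). These results do not identify the worst neurometric function compatible with given single-neuron distributions. There is also a general obstacle. For two stimuli, a least informative way of combining given neurons always exists, but for three or more it need not (9).

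Here we optimize over all joint response distributions with given marginals, with two goals. First, we find the worst case for the tuning functions of ref. 4: exactly for binary responses, and up to a constant factor for Poisson spike trains. Second, we determine the order of the pooling benefit that heterogeneous tuning can protect against all correlations. The proofs are in the SI Text.

## Results

### Comparing a population with its best neuron

We fix the response distribution of each neuron for each stimulus. A *noise structure* is any family $P_\theta$ of joint distributions with these marginals. We express the minimum discrimination error (MDE) through the performance above chance,

$$V(\theta,\theta')=1-2\,\mathrm{MDE}(\theta,\theta'). \tag{1}$$

This is the total variation distance between $P_\theta$ and $P_{\theta'}$.

Let $V^*(\theta,\theta')$ be the largest value of this quantity for a single neuron of the population. Every noise structure has $V\ge V^*$. For orientation-tuned neurons we also use the envelope $V^\circ(\Delta)$. It is the best performance at stimulus difference $\Delta\in[0,\pi]$ when we may choose both the neuron and its preferred orientation. Thus $V^*\le V^\circ$. For a fixed continuous tuning function and evenly spaced preferred orientations, $V^*$ converges uniformly to $V^\circ$ as $N\to\infty$.

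### Worst-case correlations for homogeneous populations

We call a function $h\ge0$ on the circle *bell-shaped* if it is even, continuously differentiable and nonincreasing on $[0,\pi]$, and if its slope $-h'$ is unimodal there. The tuning functions of ref. 4 are bell-shaped (Materials and Methods). Put

$$D_h(\Delta)=\max_x|h(x)-h(x+\Delta)|.$$

**Theorem 1.** *Let $h$ be bell-shaped, and let $N$ and the preferred orientations $\phi_i$ be arbitrary.*

*(a) For binary neurons with spike probabilities $h(\theta-\phi_i)\le1$, there is a noise structure such that, for all $\theta$ and $\Delta$,*

$$V(\theta,\theta+\Delta)\le D_h(\Delta)=V^\circ(\Delta). \tag{2}$$

*(b) For Poisson spike trains with rates $h(\theta-\phi_i)$, there is a stationary noise structure such that, for all $\theta$, $\Delta$ and decoding times $T$,*

$$\mathrm{MDE}(\theta,\theta+\Delta)\ge\tfrac12\exp\bigl(-TD_h(\Delta)\bigr). \tag{3}$$

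For evenly spaced binary neurons, eq. (2) meets the bound $V\ge V^*$ as $N\to\infty$. The worst-case neurometric function in this limit is therefore exactly

$$\mathrm{MDE}_{\rm worst}(\Delta)=\tfrac12\bigl(1-D_h(\Delta)\bigr), \tag{4}$$

and a single noise structure attains it at every $\Delta$.

In the construction, a shared event activates an arc of neurons whose center is jittered around the stimulus. The length of the arc and the range of the jitter are chosen together, from a horizontal slice of the slope $-h'$. Because these slices are nested, one suitably placed neuron extracts all the discrimination performance that the events provide.

As an example, take rates between 5 and 50 Hz, $T=10$ ms and spike probabilities $Tf_i$. The error for opposite stimuli is then at least 27.5%, whatever the tuning width and population size. For Poisson spike trains with the same parameters, the construction gives $V\le1.39\,V^\circ$ at every $\Delta$.

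### Heterogeneous populations and long decoding times

We next give each neuron its own width and gain, as in eq. (7) below.

**Theorem 2.** *Consider Poisson spike trains with the tuning functions (7), any exponents $k_i\ge1$, any preferred orientations, and gains $g_i\in[1/G,1]$. There is a stationary noise structure such that, for all $T$, $\theta$ and $\Delta$,*

$$V(\theta,\theta+\Delta)\le C\,(1+\log_2G)\,V^\circ(\Delta), \tag{5}$$

*where $C$ depends only on $\lambda_2/\lambda_1$.*

For equal gains, pooling can thus be limited to a constant factor at every decoding time, however diverse the widths are.

On a finite stimulus set, no assumption on the tuning is needed. We say that a one-parameter response model $q(r\mid\mu)$ has *unimodal likelihoods* if, for each $r$, the superlevel sets of $\mu\mapsto q(r\mid\mu)$ are intervals. Binary, Poisson and Poisson-like Gaussian neurons all have this property.

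**Theorem 3.** *Consider $M\ge2$ stimuli and any finite number of neurons with unimodal likelihoods and arbitrary tuning. There is a noise structure with $V\le C_0\log M\cdot V^*$ for every pair of stimuli, where $C_0$ is a universal constant.*

### A pooling benefit that no correlations can remove

Both logarithms are necessary, already for the tuning functions of ref. 4 with variable widths and gains.

**Theorem 4.** *Take $M=2^L$ evenly spaced stimuli, $L\ge1$. For each stimulus and each $j=0,\dots,L-1$, take a Poisson neuron that prefers it and has tuning function (7) with $g=2^{-j}$, $k=4^j$, $\lambda_1=5$ Hz and $\lambda_2=45$ Hz. For $0<T\le10$ ms, every noise structure satisfies*

$$\bigl\langle V(\theta,\theta+2\pi/M)\bigr\rangle_\theta\ \ge\ \frac L7\,V^\circ(2\pi/M). \tag{6}$$

*Here $L=\log_2M=1+\log_2G$.*

Intuitively, a neuron of a given width forces the population to produce response patterns that are specific to a stimulus range of that width. Patterns cannot serve very different widths efficiently, so each of the $L$ widths makes its own contribution to fine discrimination.

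### Gaussian noise models can miss the worst case

A jointly Gaussian model can be far from these bounds, even when its correlation matrix is chosen freely for each stimulus.

**Theorem 5.** *Let $M\ge2$ be a power of two. There are $N=M-1$ Poisson-like Gaussian neurons on $M$ stimuli, with $V^*\le N^{-1/2}$, such that:*

*(a) some noise structure has $V=V^*$ for every pair of stimuli;*

*(b) every jointly Gaussian noise structure has $V\ge0.15$ for some pair.*

The tuning functions in this example are not bell-shaped.

## Discussion

We extended the comparison of four correlation structures in ref. 4 to all noise structures with given marginals. Although neurometric functions can cross, large homogeneous populations of binary neurons with bell-shaped tuning have one that lies above all others. It is the lower envelope of the single-neuron curves. Behavior that follows the lower envelope principle at every stimulus difference is thus compatible with optimal readout of the whole population.

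Heterogeneity can overcome limited-range correlations (7). Against arbitrary correlations, its protection is real but at most logarithmic in the settings of Theorems 2–4. A stronger guarantee must use information about the joint responses.

Several ingredients come from earlier work. Shared stimulus jitter is the mechanism of refs. 5 and 10; our constructions use it while preserving prescribed marginals exactly. Generating correlated Poisson trains from shared events is standard (11). Horizontal slicing is used in Wilson's multishift coupler (12). For pure cosine tuning, the construction of Theorem 1 is a circular analogue of the Kochen–Specker model of a spin (13). Theorem 3 rests on random tree embeddings (14), which have been applied to a different coupling problem, that of making samples from several distributions close to one another (15). Minimizing information subject to measured statistics was proposed for mutual information in ref. 16.

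Our constructions correlate co-active neurons strongly, and we do not claim that cortex uses them. A bound on the pairwise correlations would define a different extremal problem. Multiplicative bounds on $V$ are also uninformative once the best neuron is almost always right, although eq. (3) still applies there. We have not determined the optimal constants in Theorems 2–4, or whether eq. (2) has an exact counterpart for Poisson counts.

## Materials and Methods

### Population model

Orientations lie on the circle $\mathbb R/2\pi\mathbb Z$, and $|\theta-\phi|$ denotes circular distance. The tuning functions are

$$f_i(\theta)=g_i\bigl[\lambda_1+\lambda_2\,c_{k_i}(\theta-\phi_i)\bigr],\qquad c_k(x)=\Bigl(\frac{1+\cos x}{2}\Bigr)^k, \tag{7}$$

with $\lambda_1,\lambda_2>0$ and $k_i\ge1$. Ref. 4 uses $g_i=1$, a common $k$, $\lambda_1=5$ Hz and $\lambda_2=45$ Hz. A Poisson-like Gaussian neuron has response distribution $\mathcal N(\mu,\mu)$ with $\mu>0$.

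### Neurometric function analysis

For two equally likely stimuli, $\mathrm{MDE}=\frac12\int\min(dP_\theta,dP_{\theta'})$, which gives eq. (1). In Theorems 1(b) and 2, each neuron is exactly a homogeneous Poisson process, and the observer sees all spike times in $[0,T]$. The bounds therefore also hold for an observer who sees only counts. We write $\Psi$ for the standard normal distribution function.

---

# Supporting Information

## SI Text

We construct noise structures for (i) homogeneous populations, (ii) variable widths and gains and (iii) arbitrary tuning. We then prove the lower bounds for (iv) all noise structures and (v) Gaussian ones.

### Preliminary remarks

**Total variation.** Total variation distance (TV) cannot increase under a randomized map that does not depend on the stimulus. It is jointly convex and subadditive over independent components. It is at most $\sqrt{1-\beta^2}$, where $\beta=\int\sqrt{dP\,dP'}$ is the Bhattacharyya coefficient.

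**Tuning functions.** For $x\in[0,\pi]$ put $y=(1+\cos x)/2$. Then

$$-c_k'=k\,y^{k-1/2}(1-y)^{1/2},\qquad c_k''=k\,y^{k-1}\bigl[k(1-y)-\tfrac12\bigr].$$

The first expression is strictly log-concave in $y$, with its maximum at $y=1-1/(2k)$. Hence $c_k$ is bell-shaped. For $k\ge1$,

$$|c_k'|\le\sqrt k/2,\qquad |c_k''|\le k,\qquad c_k(x)\le\exp(-kx^2/4). \tag{S1}$$

These bounds follow, respectively, from $(1-\frac1{2k})^{2k-1}\le\frac12$, from $ky^{k-1}(1-y)\le1-y^k$, and from $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$.

**Poisson counts.** For Poisson distributions with means $0\le\mu\le\mu'\le B$,

$$\tfrac15\min\Bigl(1,\frac{\mu'-\mu}{\sqrt{1+B}}\Bigr)\le\mathrm{TV}\le\mu'-\mu. \tag{S2}$$

The upper bound follows by adding an independent Poisson count of mean $\mu'-\mu$.

For the lower bound, evaluate both characteristic functions at $\omega=1/\max(\sqrt{1+B},\mu'-\mu)\le1$. Their moduli are at least $e^{-B\omega^2/2}\ge e^{-1/2}$, and their arguments differ by $\alpha=(\mu'-\mu)\sin\omega\le1$. Their distance is at most $2\,\mathrm{TV}$, so

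$$2\,\mathrm{TV}\ge e^{-1/2}\sin\alpha\ge e^{-1/2}(\sin1)^2(\mu'-\mu)\,\omega.$$

Since $e^{-1/2}(\sin1)^2>0.4$, this gives (S2).

**Unimodal likelihoods.** The binary likelihoods are monotone in $\mu$. The log-likelihood has derivative $r/\mu-1$ in the Poisson model and $(r^2-\mu^2-\mu)/(2\mu^2)$ in the Poisson-like Gaussian model. Each derivative changes sign at most once, from positive to negative.

### Attainment of the envelope (Theorem 1)

We may assume that $h$ is not constant. Let $s=-h'$ on $[0,\pi]$. For $0<t<\max s$, the sets $J_t=\{s>t\}$ are nested intervals. Write

$$J_t=(b_t-a_t,\ b_t+a_t),\qquad a_t\le b_t,\quad a_t+b_t\le\pi.$$

An *event* is a pair $(t,z)$ with $z$ on the circle. It activates exactly those neurons with $|z-\phi_i|\le b_t$. Given $\theta$, define a measure on events by

$$\Lambda_\theta(dt,dz)=\mathbf 1\{|z-\theta|\le a_t\}\,dt\,dz.$$

Its total mass is $\int|J_t|\,dt=h(0)-h(\pi)$, independent of $\theta$.

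*Marginals.* Let $x=|\theta-\phi_i|$. After a reflection if necessary, $z-\phi_i=x+\xi$ with $\xi\in[-a_t,a_t]$. We have $-b_t\le x+\xi\le2\pi-b_t$. Up to a null set, neuron $i$ is therefore activated exactly when $x+\xi\le b_t$, that is, when $b_t-\xi\ge x$. As $b_t-\xi$ ranges over $J_t$, the events that activate neuron $i$ have mass

$$\int|J_t\cap[x,\pi]|\,dt=\int_x^\pi s=h(x)-h(\pi). \tag{S3}$$

*Overlap.* Two arcs of length $|J_t|$ whose centers are $\Delta$ apart overlap in length at least $(|J_t|-\Delta)_+$. Each of $\Lambda_\theta$ and $\Lambda_{\theta+\Delta}$ therefore exceeds their common part by a mass of at most

$$\delta(\Delta)=\int\min(|J_t|,\Delta)\,dt.$$

By nesting, there is a closed interval $K\subset[0,\pi]$ of length $\Delta$ that contains every $J_t$ of length at most $\Delta$ and lies in the closure of every longer one. For this interval,

$$\delta(\Delta)=\int|J_t\cap K|\,dt=\int_Ks\le D_h(\Delta). \tag{S4}$$

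*Part (a).* With probability $h(0)-h(\pi)$, draw one event from the normalized measure $\Lambda_\theta$ and let exactly the activated neurons spike. Otherwise, let each neuron spike independently with probability $h(\pi)/(1-h(0)+h(\pi))$. (This second case does not occur if the denominator is zero.)

The marginals are correct by (S3). The response depends on $\theta$ only through the event, so $V\le\delta(\Delta)\le D_h(\Delta)$.

*Part (b).* Let events arrive as a Poisson process with intensity $\Lambda_\theta$ per unit time. Each event makes the activated neurons spike. Add independent Poisson spikes at rate $h(\pi)$ to every neuron. By (S3), each spike train is Poisson with the required rate.

Under either stimulus, the event process is the union of a process with the common intensity and an independent remainder. The remainder is empty on $[0,T]$ with probability at least $e^{-T\delta(\Delta)}$. Both laws thus dominate $e^{-T\delta(\Delta)}$ times the law of the common process. Hence $V\le1-e^{-T\delta(\Delta)}$, and eq. (3) follows. ∎

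*The factor 1.39.* Let $h=\lambda_1+\lambda_2c_k$ and $\Delta>0$. The interval $K=[x,x+\Delta]$ contains the point of maximal slope, so

$$h(x+\Delta)\le\lambda_1+\lambda_2\bigl(1-\tfrac1{2k}\bigr)^k\le\lambda_1+\lambda_2/\sqrt e.$$

Testing whether the corresponding neuron is silent gives $V^\circ\ge e^{-Th(x+\Delta)}(1-e^{-T\delta(\Delta)})$. Therefore $V/V^\circ\le\exp[T(\lambda_1+\lambda_2/\sqrt e)]$, which is below 1.39 for the stated parameters.

### Variable widths and gains (Theorem 2)

Put $R=\lambda_2/\lambda_1$. The constants $C_1,C_2,C_3$ below are positive and depend only on $R$.

Split the neurons into classes with gains in $(\gamma/2,\gamma]$, for $\gamma=1,\frac12,\frac14,\dots$. At most $1+\log_2G$ classes are nonempty, and we make them independent. By subadditivity, it suffices to construct for each class a noise structure with $V\le CV^\circ$.

*Construction.* Let $k$ be the largest exponent in the class, and put

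$$\sigma^2=\frac1{kR},\qquad \nu=\gamma(2\lambda_1+\lambda_2),\qquad w_i=f_i-\sigma^2f_i''.$$

By (S1), $\sigma^2|f_i''|\le g_i\lambda_1$, so $0\le w_i\le\nu$.

Let events arrive as a Poisson process of rate $\nu$. Each carries an independent mark $z=\theta+\xi$, where $\xi$ has the Laplace density $e^{-|\xi|/\sigma}/(2\sigma)$. Given the events, neuron $i$ spikes at each of them independently with probability $w_i(z)/\nu$.

Convolution with the Laplace density divides the $n$th Fourier coefficient by $1+\sigma^2n^2$. Hence $E[w_i(\theta+\xi)]=f_i(\theta)$, and neuron $i$ is a Poisson process with the required rate.

*The population.* Revealing the marks on the real line can only help the observer. Put $u=\Delta/(2\sigma)$ and $\eta=\min(1,u)$. The two mark distributions have

$$\mathrm{TV}=1-e^{-u}\le\eta,\qquad\beta=(1+u)e^{-u}\ge1-\eta^2.$$

The first relation gives $V\le\nu T\eta$. The event processes have Bhattacharyya coefficient $e^{-\nu T(1-\beta)}$, so the second gives $V\le\sqrt{2\nu T}\,\eta$. With $m=\gamma\lambda_2T$, we have $\nu T=m(1+2/R)$, and therefore

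$$V\le C_1\min\Bigl(1,\frac{\eta m}{\sqrt{1+m}}\Bigr). \tag{S5}$$

*The best neuron.* Apply (S4) to $h=c_k$, and put $x_0=2/\sqrt k<\pi$. Then

$$D_{c_k}(\Delta)\ge\min\Bigl(1,\frac\Delta{x_0}\Bigr)\int\min(|J_t|,x_0)\,dt\ge\min\Bigl(1,\frac\Delta{x_0}\Bigr)\bigl(1-c_k(x_0)\bigr).$$

Since $c_k(x_0)\le1/e$ and $\Delta/x_0=u/\sqrt R$, this is at least $C_2\eta$.

A neuron of the class with exponent $k$ and a suitable preferred orientation thus has mean counts that differ by at least $C_2\eta m/2$. Both means are at most $m(1+1/R)$. By (S2),

$$V^\circ\ge C_3\min\Bigl(1,\frac{\eta m}{\sqrt{1+m}}\Bigr).$$

Comparison with (S5) completes the proof. ∎

### Arbitrary tuning (Theorem 3)

The function $V^*$ is a pseudometric on the stimuli. We identify stimuli at distance zero, since they have identical marginals.

A *hierarchy* is a rooted tree of stimulus sets in which the root is the whole set, the children of each node partition it, and the leaves are singletons. Let $d(B)$ be the $V^*$-diameter of a node $B$. Let $B(\theta,\theta')$ be the smallest node containing both stimuli.

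**Lemma.** *For neurons with unimodal likelihoods and any hierarchy, there is a noise structure with $V(\theta,\theta')\le d(B(\theta,\theta'))$ for all pairs.*

*Proof.* Write $B^+$ for the parent of $B$, and give the root a formal parent with $d=1$. Put $p(B)=d(B^+)-d(B)\ge0$. These weights sum to one along every path from the root to a leaf.

Given $\theta$, draw a node $B\ni\theta$ with probability $p(B)$. The distributions of this node under $\theta$ and $\theta'$ agree on $B(\theta,\theta')$ and its ancestors, and are otherwise disjoint. Their total variation distance is thus $d(B(\theta,\theta'))$. It remains to generate each neuron's response from $B$ alone.

Fix a neuron with response densities $q_\theta$, and put $m_B(r)=\min_{\theta\in B}q_\theta(r)$. By unimodality, this equals the minimum over the two stimuli in $B$ with the smallest and the largest parameter $\mu$. These two stimuli do not depend on $r$, so

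$$\int m_B\ge1-d(B).$$

We now define functions $n_B$ from the top down, starting with zero at the formal parent, such that

$$n_{B^+}\le n_B\le m_B,\qquad\int n_B=1-d(B).$$

By induction $n_{B^+}\le m_B$, and $\int n_{B^+}\le1-d(B)\le\int m_B$. A suitable convex combination of $n_{B^+}$ and $m_B$ therefore serves as $n_B$. At a leaf $\{\theta\}$ the mass is one, so $n_{\{\theta\}}=q_\theta$.

When $B$ is drawn, let the neuron respond with the probability density $(n_B-n_{B^+})/p(B)$. Nodes with $p(B)=0$ have $n_B=n_{B^+}$ almost everywhere. Summing along the path to $\theta$ gives the marginal $q_\theta$. We do this for all neurons, independently given $B$. ∎

The theorem of Fakcharoenphol, Rao and Talwar (14) states that every metric $\rho$ on $M\ge2$ points admits a random ultrametric $U\ge\rho$ with $E[U(\theta,\theta')]\le C_0\log M\cdot\rho(\theta,\theta')$ for all pairs.

Apply it to $\rho=V^*$. The balls of $U$ form a hierarchy with $d(B(\theta,\theta'))\le U(\theta,\theta')$. Average the noise structures of the Lemma over this random hierarchy. The marginals are unchanged, and convexity gives $V\le E[U]\le C_0\log M\cdot V^*$. ∎

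### Lower bound for all noise structures (Theorem 4)

Index the stimuli by $\mathbb Z/M\mathbb Z$, and let $P_\theta$ be any noise structure on count vectors $\mathbf r$.

For each $\mathbf r$ and $t>0$, the set $\{\theta:P_\theta(\mathbf r)>t\}$ is either the whole cycle or a disjoint union of maximal runs of consecutive stimuli. For a proper arc $I$, let $W(I)$ be the measure of the levels $t$ at which $I$ is such a run, summed over $\mathbf r$. Each run has exactly one right end, so

$$\sum_\theta V(\theta,\theta+1)=\sum_{\theta,\mathbf r}\bigl(P_\theta(\mathbf r)-P_{\theta+1}(\mathbf r)\bigr)_+=\sum_IW(I). \tag{S6}$$

*One width.* Fix an integer $1\le n\le M/2$. If

$$P_\theta(\mathbf r)>t\ge P_{\theta-n}(\mathbf r)+P_{\theta+n}(\mathbf r),$$

then the run containing $\theta$ lies strictly between $\theta-n$ and $\theta+n$. A given arc $I$ is in this position for

$$\kappa_n(I)=\min(|I|,\,2n-|I|)_+$$

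of its points $\theta$. For any sets of responses $A_\theta$, it follows that

$$\sum_I\kappa_n(I)W(I)\ge\sum_\theta\bigl[P_\theta(A_\theta)-P_{\theta-n}(A_\theta)-P_{\theta+n}(A_\theta)\bigr]. \tag{S7}$$

Take $n_j=M/2^{j+1}$, which corresponds to the angle $\pi2^{-j}$. Let $A_\theta$ be the event that the neuron of type $j$ preferring $\theta$ fires at least once. Its probabilities are fixed by the marginals. With $g=2^{-j}$ and $T\le0.01$ in seconds, concavity and (S1) give

$$P_\theta(A_\theta)=1-e^{-50gT}\ge39\,gT,\qquad P_{\theta\pm n_j}(A_\theta)\le gT\bigl(5+45e^{-\pi^2/4}\bigr)\le9\,gT.$$

The right side of (S7) is therefore at least $21\,gTM=42\,Tn_j$.

*All widths.* Given $I$, let $n$ be the power of two with $n\le|I|<2n$. Then

$$\sum_j\frac{\kappa_{n_j}(I)}{n_j}\le\frac{2n-|I|}{n}+|I|\Bigl(\frac1{2n}+\frac1{4n}+\cdots\Bigr)=2.$$

Divide (S7) by $n_j$ and sum over $j$. This gives $2\sum_IW(I)\ge42\,TL$, so by (S6)

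$$\langle V(\theta,\theta+1)\rangle_\theta\ge21\,TL/M.$$

On the other hand, every type has $g\sqrt k=1$. By (S1) and (S2),

$$V^\circ(2\pi/M)\le T\cdot\frac{45}2\cdot\frac{2\pi}M=\frac{45\pi T}M.$$

Since $21/(45\pi)>1/7$, eq. (6) follows. ∎

### Lower bound for Gaussian noise structures (Theorem 5)

Remove the constant row from a Sylvester–Hadamard matrix of order $M$. The remaining columns $H_\theta\in\{\pm1\}^N$ are distinct and satisfy $\langle H_\theta\rangle_\theta=0$ and $\langle H_\theta H_\theta^\top\rangle_\theta=I$. Put $\varepsilon=1/(2\sqrt N)$, and let the mean responses be $\mu_\theta=\mathbf 1+\varepsilon H_\theta$.

*Part (a).* For every pair of distinct stimuli, $V^*$ is the same number: the distance between $\mathcal N(1-\varepsilon,1-\varepsilon)$ and $\mathcal N(1+\varepsilon,1+\varepsilon)$. The family $\mathcal N(\mu,\mu)$ has Fisher information $J=1/\mu+1/(2\mu^2)\le4$ for $\mu\ge\frac12$. By the Cauchy–Schwarz inequality,

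$$V^*\le\frac12\int_{1-\varepsilon}^{1+\varepsilon}\sqrt J\,d\mu\le2\varepsilon=N^{-1/2}.$$

The Lemma, applied to the hierarchy consisting of the root and the singletons, gives a noise structure with $V=V^*$.

*Part (b).* Fix a stimulus $\theta_0$ with covariance matrix $\Sigma$, and put $v_\theta=\mu_\theta-\mu_{\theta_0}$. Then

$$\langle v_\theta v_\theta^\top\rangle_\theta=\varepsilon^2\bigl(I+H_{\theta_0}H_{\theta_0}^\top\bigr)\succeq\varepsilon^2I. \tag{S8}$$

For any vector $w$, the half-space $\{\mathbf r:w^\top\mathbf r\ge w^\top\mu_\theta\}$ has probability at least $\frac12$ under $\theta$, whatever the covariance at $\theta$.

If $\Sigma$ is singular, (S8) provides a null vector $w$ and a stimulus $\theta$ with $w^\top v_\theta>0$. The half-space then has probability zero under $\theta_0$, so $V\ge\frac12$.

Otherwise $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}\ge\frac23$. By (S8), some $\theta$ has

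$$d'^2:=v_\theta^\top\Sigma^{-1}v_\theta\ge\varepsilon^2\,\mathrm{Tr}\,\Sigma^{-1}\ge\tfrac16.$$

For $w=\Sigma^{-1}v_\theta$, the half-space has probability $1-\Psi(d')$ under $\theta_0$. Hence

$$V(\theta_0,\theta)\ge\Psi(1/\sqrt6)-\tfrac12>0.15.\qquad∎$$
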